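# A Short Proof of Semi-global Exponential Stability for Dual Quaternion Tracking with a Sign Reset, and What Holds Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zinage, Ram, Akella and Bakolas state that their dual quaternion pose tracking law is semi-globally exponentially stable (SGES) for all positive gains. As printed, this statement is false: it fails on every ball of radius at least 2, and on any given smaller ball for a resting reference and small gains. A short proof is given of a corrected statement, for arbitrary positive gains and any reference with continuously differentiable velocity and bounded angular velocity. The law is taken to act through its vector part, as a force and a torque must. On every ball, the error then decays exponentially in the time integral of $1+q_4$, where $q_4$ is the scalar part of the attitude error. Full SGES follows when the standard hysteretic sign reset is added to the law. Without the reset, and for a fixed initial time, the claimed exponential bound holds on a compact set exactly when that set avoids a closed set of measure zero.

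## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $q=(\bar q,q_4)$ | Unit quaternion of the body frame B relative to the desired frame D |
| $r,\ v,\ \omega$ | Position, velocity and angular velocity errors, in body axes |
| $\hat q,\ \hat\omega$ | Pose error $q+\frac{\epsilon}{2}qr$ and dual velocity error $\omega+\epsilon v$ |
| $x,\ \mathcal B_R$ | State $(\hat q-\mathbf 1,\hat\omega)$, and the set of states with $\lVert x\rVert\le R$ |
| $\hat\omega_{\rm D}$ | Dual velocity of the reference, in D axes |
| $\delta$ | Supremum of the angular speed of the reference |
| $m_{\rm B},\ \bar I$ | Mass and inertia matrix |
| $J,\ J_m,\ J_M$ | $\operatorname{diag}(m_{\rm B}I_3,\bar I)$, and its least and greatest eigenvalues |
| $k_p,\ k_d$ | Positive feedback gains |

## II. Introduction

A spacecraft that docks with or inspects another must follow a prescribed position and attitude together. Dual quaternions describe both in one variable, so that a single proportional-derivative law with feedforward can command force and torque. For such a law one wants an exponential error bound that requires no tuning of the gains.

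Filipe and Tsiotras [2] proved asymptotic convergence for a law of this kind. For attitude alone, Ram and Akella [3] obtained exponential stability using modified Rodrigues parameters. Zinage et al. [1] normalized the proportional term of [2], and their main result, [1, Theorem 2], asserts SGES for all positive gains.

That assertion meets the topological obstruction of Bhat and Bernstein [4], which Kussaba et al. [5] spelled out for dual quaternions. The usual remedy is the hysteretic sign switch of Mayhew, Sanfelice and Teel [6], used for dual quaternion kinematics in [5]. Adding a position–momentum product to the energy is also classical. It is associated with Chetaev, and is used by Koditschek [7], by Bullo and Murray [8], and in [1]. The closest argument to ours is Lee's, for attitude tracking with smooth and hybrid laws [9, Propositions 2 and 3]. Our treatment of jumps follows his.

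We do not prove [1, Theorem 2] as printed, because it is false (Theorem 3). For the vector part of the law, and references with continuously differentiable velocity and bounded angular velocity, we prove the following.

* One decay estimate holds for every radius and all gains. With the sign reset it gives the full SGES conclusion (Theorem 2).
* Without the reset, the same estimate gives the claimed exponential bound in every case in which that bound is true (Corollary 1). For a fixed initial time, this covers almost every initial state (Theorem 4).

Our prefactor differs from that of [1]. Our rate can be taken larger than theirs (Remark 2).

Two observations keep the proof short. First, when the cross term is differentiated in the desired frame, the terms that multiply position by two velocities cancel. This replaces the bound on the configuration error used in [9], which has no global analogue for position. Second, we keep the exact factor $1+q_4$ instead of restricting to a low energy level, so one computation serves every radius, with or without resets. The exponentiated energy, the imported norm lemmas and the four auxiliary constants of [1] are not needed, nor are the three matrix inequalities of [9]. One explicit weight remains, and no cited result is used in the proofs.

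Section III fixes the model. Section IV contains the stability proof. Section V, on which that proof does not depend, shows that the correction is necessary and describes the exceptional set. Section VI concludes.

## III. Preliminaries

### A. Quaternion and Dual Quaternion Algebra

Quaternions $\xi=(\bar\xi,\xi_4)$ have product and conjugate

$$
\xi\zeta=(\xi_4\bar\zeta+\zeta_4\bar\xi+\bar\xi\times\bar\zeta,\ \xi_4\zeta_4-\bar\xi\cdot\bar\zeta),\qquad \xi^\star=(-\bar\xi,\xi_4).
$$

Vectors of $\mathbb R^3$ are quaternions with zero scalar part. A dual quaternion is $\hat\xi=\xi_r+\epsilon\xi_d$, where $\epsilon^2=0$. Its conjugate, swap and norm are given by

$$
\hat\xi^\star=\xi_r^\star+\epsilon\xi_d^\star,\qquad \hat\xi^{\rm s}=\xi_d+\epsilon\xi_r,\qquad \|\hat\xi\|^2=|\xi_r|^2+|\xi_d|^2 .
$$

The map $\operatorname{vec}$ deletes both scalar parts. A dual vector is identified with $(\xi_r,\xi_d)\in\mathbb R^6$, on which $J$ acts, and

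$$
\hat\xi\times\hat\zeta=\xi_r\times\zeta_r+\epsilon(\xi_d\times\zeta_r+\xi_r\times\zeta_d).
$$

### B. Tracking Error Dynamics

Throughout, $\hat\omega_{\rm D}$ is continuously differentiable and $\delta<\infty$. The constants of [1] also require such a bound. Write $\hat\Omega=\hat q^\star\hat\omega_{\rm D}\hat q=\Omega+\epsilon U$, so that $|\Omega|\le\delta$. The model of [1, 2] is

$$
\begin{aligned}
\dot{\hat q}&=\tfrac12\hat q\hat\omega,\\
J\dot{\hat\omega}^{\rm s}&=\hat f-(\hat\omega+\hat\Omega)\times J(\hat\omega+\hat\Omega)^{\rm s}-J(\hat q^\star\dot{\hat\omega}_{\rm D}\hat q)^{\rm s}-J(\hat\Omega\times\hat\omega)^{\rm s},
\end{aligned}\tag{1}
$$

where the dual vector $\hat f$ consists of the applied force and torque. We use the variables

$$
z=(\tfrac12r,\ \bar q),\qquad w=(v,\omega),\qquad p=\|\hat q-\mathbf 1\|^2=\tfrac14|r|^2+2(1-q_4),\tag{2}
$$

in which $\|x\|^2=p+|w|^2$.

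For a pair of vectors $y=(y_1,y_2)$, let

$$
y'=(\dot y_1+\omega\times y_1,\ \dot y_2+\omega\times y_2)
$$

be its rate of change as seen from the desired frame. The cross product with $\omega$ is skew, so $\frac{d}{dt}(y\cdot\tilde y)=y'\cdot\tilde y+y\cdot\tilde y'$.

The first line of (1) reads

$$
\dot r=v-\omega\times r,\qquad \dot{\bar q}=\tfrac12(q_4\omega+\bar q\times\omega),\qquad \dot q_4=-\tfrac12\bar q\cdot\omega .
$$

Hence

$$
\dot p=z\cdot w,\qquad z'=\tfrac12(v,\ q_4\omega+\omega\times\bar q),\qquad |z'|\le\tfrac12|w|.\tag{3}
$$

The last bound holds because $\omega\perp\omega\times\bar q$ and $|q|=1$.

## IV. Control Design and Stability Analysis

We first write the closed loop in vector form, then record its energy balance, and then prove the decay estimate.

### A. Control Design

The law of [1] is

$$
\hat f=-k_p\frac{\operatorname{vec}\big(\hat q^\star(\hat q^{\rm s}-\mathbf 1^{\rm s})\big)}{1+p}-k_d\hat\omega^{\rm s}+J(\hat q^\star\dot{\hat\omega}_{\rm D}\hat q)^{\rm s}+\hat\Omega\times J\hat\Omega^{\rm s}.\tag{4}
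$$

It is printed there without $\operatorname{vec}$. However, [1] defines the input to be a dual vector and takes $\hat q$ to be a unit dual quaternion, and both require the scalar part to be dropped. Theorem 3 shows that keeping it does not save the printed statement.

Direct multiplication gives

$$
\hat q^\star(\hat q^{\rm s}-\mathbf 1^{\rm s})=\big(\tfrac12r+\epsilon\bar q\big)+\epsilon\big(1-q_4+\tfrac14|r|^2\big),\tag{5}
$$

whose vector part is $z$. Substitute (4) into (1). Apart from the proportional and derivative terms, the real and dual parts of the right side are

$$
m_{\rm B}\big[\Omega\times U-(\omega+\Omega)\times(v+U)-U\times\omega-\Omega\times v\big]=-m_{\rm B}(\omega+2\Omega)\times v
$$

and

$$
\Omega\times\bar I\Omega-(\omega+\Omega)\times\bar I(\omega+\Omega)-\bar I(\Omega\times\omega).
$$

The closed loop is therefore

$$
(Jw)'=-\frac{k_p}{1+p}\,z-k_dw-Gw,\tag{6}
$$

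where $Gw=\big(2m_{\rm B}\Omega\times v,\ \ \omega\times\bar I\Omega+\Omega\times\bar I\omega+\bar I(\Omega\times\omega)\big)$. Since $\omega\cdot(\Omega\times\bar I\omega)=-\bar I\omega\cdot(\Omega\times\omega)$ and $|\Omega|\le\delta$,

$$
w\cdot Gw=0,\qquad |k_dw+Gw|\le\ell|w|,\qquad \ell:=k_d+3\delta J_M.\tag{7}
$$

We study this system both as it stands and with the following rule from [5, 6].

**Sign reset.** Fix any $h\in(0,1)$. Whenever $q_4\le-h$, including at the initial time, replace $\hat q$ by $-\hat q$.

A reset changes neither the physical pose nor $r$, $w$ or $\hat\Omega$. For $h$ near 1, it acts only in a small neighborhood of $q=-1$.

### B. Energy Dissipation

We use the energy of [1],

$$
V_0=k_p\ln(1+p)+\tfrac12w\cdot Jw .
$$

Given $R>0$, put

$$
b=\max\{k_p,\tfrac12J_M\},\qquad \kappa=k_pe^{-bR^2/k_p},\qquad a=\min\{\kappa,\tfrac12J_m\}.
$$

**Theorem 1.** *With or without the reset, every solution starting in $\mathcal B_R$ exists for all later times. It satisfies $\dot V_0=-k_d|w|^2$ between resets, and each reset lowers $V_0$ by at least $4h\kappa$. Along the solution, $V_0\le bR^2$, $\ k_p/(1+p)\ge\kappa$, and*

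$$
a\|x\|^2\le\kappa p+\tfrac12w\cdot Jw\le V_0\le k_pp+\tfrac12J_M|w|^2\le b\|x\|^2.\tag{8}
$$

*Proof.* We have $w\cdot J\dot w=w\cdot(Jw)'$, because $v\perp\omega\times v$ and $\omega\perp\omega\times\bar I\omega$. So (3), (6) and (7) give $\dot V_0=-k_d|w|^2$. A reset lowers $p$ by $4|q_4|\ge4h$. Thus $V_0$ never increases.

The upper bounds in (8) follow from $\ln(1+p)\le p$. They give $V_0\le bR^2$, and hence $k_p/(1+p)\ge\kappa$. The function $s\mapsto k_p\ln(1+s)$ therefore has slope at least $\kappa$ on $[0,p]$. This gives the lower bounds in (8) and the drop of $4h\kappa$. The state is bounded and there are finitely many resets, so the solution is global. ∎

### C. Semi-global Exponential Stability Result

**Definition 1.** The *exponential bound holds on a set $K$* if there are $M,\gamma>0$ such that

$$
\|x(t)\|\le Me^{-\gamma(t-t_0)}\|x(t_0)\|\qquad\text{for all }x(t_0)\in K,\ \ t\ge t_0\ge0.\tag{9}
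$$

The origin is *SGES* if the exponential bound holds on $\mathcal B_R$ for every $R>0$.

**Lemma 1.** $\ \frac12(1+q_4)\,p\le|z|^2\le p$.

*Proof.* Compare $|z|^2=\frac14|r|^2+(1+q_4)(1-q_4)$ with (2), using $0\le1+q_4\le2$. ∎

**Theorem 2 (Main result 1: decay on every ball, and SGES with the reset).** *Let $k_p,k_d,R>0$ be arbitrary and let $\delta<\infty$. Take*

$$
c\ge\frac{J_M+\ell^2/\kappa}{k_d},\qquad m(R)=\sqrt{\frac{3b}{a}},\qquad \alpha(R)=\frac{\kappa}{12\,c\,k_p}.
$$

*(i) Without the reset, every solution of (1), (4) with $x(t_0)\in\mathcal B_R$ satisfies*

$$
\|x(t)\|\le m(R)\exp\Big(-\alpha(R)\int_{t_0}^t(1+q_4)\,ds\Big)\|x(t_0)\|,\qquad t\ge t_0.\tag{10}
$$

*(ii) With the reset, the origin is SGES. If also $c\ge bR/(h\kappa)$, then (9) holds on $\mathcal B_R$ with $M=m(R)$ and $\gamma=(1-h)\alpha(R)$.*

*Proof.* Let $N=z\cdot Jw$ and $V=cV_0+N$. By (8) and Lemma 1,

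$$
V_0\ge\kappa|z|^2+\frac{|Jw|^2}{2J_M}\ge\sqrt{2\kappa/J_M}\;|N| .
$$

Since $\ell\ge k_d$, the arithmetic–geometric mean inequality gives $c\ge2\sqrt{J_M/\kappa}$. Hence

$$
\tfrac12cV_0\le V\le\tfrac32cV_0.\tag{11}
$$

By (3), (6), (7) and Young's inequality,

$$
\dot N=z'\cdot Jw+z\cdot(Jw)'\le\tfrac12J_M|w|^2-\kappa|z|^2+\ell|z||w|\le-\tfrac12\kappa|z|^2+\tfrac12ck_d|w|^2 .
$$

Add $c\dot V_0=-ck_d|w|^2$ and use $ck_d\ge J_M$ to get

$$
\dot V\le-\tfrac12\kappa|z|^2-\tfrac12J_M|w|^2.\tag{12}
$$

Since $\kappa\le k_p$, Lemma 1, (8) and (11) now give

$$
\dot V\le-\frac{\kappa(1+q_4)}{4k_p}V_0\le-2\alpha(R)(1+q_4)V .
$$

Integrating, and using $\frac12ca\|x\|^2\le V\le\frac32cb\|x\|^2$, proves (i).

For (ii), a reset lowers $cV_0$ by at least $4ch\kappa\ge4bR$. It changes $N$ by at most

$$
2|\bar q\cdot\bar I\omega|\le2|Jw|\le2\sqrt{2J_MV_0}\le4bR .
$$

So $V$ does not increase at resets, and (10) remains valid. Between resets, $1+q_4\ge1-h$. ∎

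Estimate (10) also settles when the law satisfies (9) without any reset.

**Corollary 1.** *Consider (1), (4) without the reset, and let $K\subseteq\mathcal B_R$.*

*(a) The exponential bound holds on $K$ if and only if there is a $T\ge0$ such that all solutions from $K$ satisfy $q_4(t)\ge0$ for $t\ge t_0+T$.*

*(b) It holds on $K$ if $\sup_KV_0<k_p\ln5$.*

*(c) If $k_p\ge\frac52J_M$, it holds on $\mathcal B_R$ for every $R<2$.*

*Proof.* (a) Given $T$, the integral in (10) is at least $t-t_0-T$. Conversely, (9) forces $\|x\|\le1$, and so $q_4\ge\frac12$, after a uniform time.

(b) Choose $\eta>0$ with $V_0\le k_p\ln(5-2\eta)$ on $K$. Then $p\le4-2\eta$ at all later times, so $1+q_4\ge\eta$ in (10).

(c) On $\mathcal B_R$ we have $1+p+|w|^2<5$. Therefore

$$
V_0\le k_p\big[\ln(1+p)+\tfrac15|w|^2\big]\le k_p\ln(1+p+|w|^2)\le k_p\ln(1+R^2),
$$

and (b) applies. ∎

**Remark 1 (The gap in [1]).** Lemma 1 of [1] bounds the squared norm of the whole of (5) below by $p/2$, using $|q|=1$. Only the vector part $z$ acts on the body, and it vanishes at $\hat q=-\mathbf 1$. If the scalar part is allowed to act, then $|q|=1$ is not preserved. The factor $1+q_4$ in our Lemma 1 accounts for this loss.

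**Remark 2 (The rate).** Whenever (9) holds on a bounded set, with or without the reset, it holds after enlarging $M$ with

$$
\gamma=\frac{k_pk_d}{32(k_pJ_M+\ell^2)} .
$$

Indeed, after a uniform time the state lies in $\mathcal B_{R_0}$, where $bR_0^2=k_p\ln2$. From then on $p\le1$, so $q_4\ge\frac12$ and no reset occurs. Restart (10) there with $\kappa=k_p/2$ and $c=2(J_M+\ell^2/k_p)/k_d$.

For comparison, in terms of its own constant $k_0$, the rate stated in [1] is below $k_d/(16k_0)\le k_pk_d/[36(k_pJ_M+\ell^2)]$ for every $R$.

## V. Sharpness Analysis

In this section there is no reset. Let $x_-$ denote the state $\hat q=-\mathbf 1$, $\hat\omega=\mathbf 0$, which has norm 2.

**Theorem 3 (Failure of the printed statement).**

*(a) For any gains and any $R\ge2$, the exponential bound fails on $\mathcal B_R$. For a resting reference, it also fails there if $\operatorname{vec}$ is omitted from (4).*

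*(b) For a resting reference and any $R>0$, it fails on $\mathcal B_R$ when both gains are small enough.*

*Proof.* (a) At $x_-$ we have $z=w=0$. So $x(t)\equiv x_-$ is a solution, and it violates (9).

Now omit $\operatorname{vec}$ and read (1) as an equation for general dual quaternions. As in [1], $J$ acts as the identity on scalar parts, and cross products of scalars vanish. The solution from $x_-$ is then real, $\hat q=\sigma$ and $\hat\omega=\nu$, with

$$
\dot\sigma=\tfrac12\sigma\nu,\qquad \dot\nu=-k_p\frac{\sigma(\sigma-1)}{1+(\sigma-1)^2}-k_d\nu .
$$

The fraction is bounded, so the solution is global. Moreover $\sigma(t)=-\exp\big(\frac12\int_{t_0}^t\nu\big)<0$, so $\|x(t)\|>1$ for all $t$.

(b) Start at $t_0=0$ with $\hat q=\mathbf 1$, $v=0$, and a spin of rate $\nu\in[0,R]$ about a principal axis with moment $\lambda$. The body turns about that axis through an angle $\theta$, where $q_4=\cos(\theta/2)$ and

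$$
\lambda\ddot\theta=-\frac{k_p\sin(\theta/2)}{3-2\cos(\theta/2)}-k_d\dot\theta .
$$

With zero gains, $\theta=\nu t$. So for small gains the solution with $\nu=R$ passes $2\pi$.

It cannot come back to $2\pi$. It would first have to stop, at which time $V_0\le k_p\ln5$, and the return motion would make this inequality strict. But $\theta=2\pi$ requires $V_0\ge k_p\ln5$.

For $\nu=0$ we have $\theta\equiv0$. By continuity in $\nu$, for every large $t$ some $\nu\in[0,R]$ gives $\theta(t)=2\pi$. Then $\|x(t)\|\ge2$, contradicting (9). ∎

**Remark 3.** Measuring the error from the nearer of $\pm\mathbf 1$ does not help. Release the body with $w=0$, $r=0$ and $q_4$ slightly above $-1$. Its physical error is arbitrarily small. By Corollary 1(b) it converges to $\hat q=\mathbf 1$, so it passes through an attitude error of $180^\circ$.

The failure is nevertheless confined to a thin subset of the state space $S^3\times\mathbb R^9$. We show this with the standard cone argument from stable manifold theory, written out because the system is time-varying.

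**Theorem 4 (Main result 2: the exceptional set).** *Let $k_p,k_d>0$ and $\delta<\infty$, and fix $t_0$. Let $Z$ be the set of states at time $t_0$ whose solutions tend to $x_-$. Then $Z$ is closed and has measure zero. For this $t_0$, the bound (9) holds on a compact set $K$ if and only if $K\cap Z=\emptyset$.*

*Proof.* By (12), $|z|^2+|w|^2$ is integrable along each solution. Its derivative is bounded, so it tends to zero. Hence every solution tends to $0$ or to $x_-$.

A solution tending to $0$ has $V_0<k_p\ln3$ at some time. This inequality persists, it forces $q_4>0$, and it holds at the same time for all nearby initial states. So $Z$ is closed, and a compact $K$ disjoint from $Z$ has a common time after which $q_4>0$. Then (10) gives (9), as in Corollary 1(a). If $K$ meets $Z$, then (9) clearly fails.

It remains to show that $Z$ is null. Near $x_-$, use the coordinates $y=(z,w)\in\mathbb R^{12}$, with $q_4=-\sqrt{1-|\bar q|^2}$. Put $S=\operatorname{diag}(I_3,-I_3)$, and let $G_0(t)$ be $G$ evaluated at $q=-1$. The closed loop is

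$$
\dot z=\tfrac12Sw,\qquad J\dot w=-\tfrac15k_pz-k_dw-G_0(t)w,\tag{13}
$$

up to a remainder whose Jacobian in $y$ is $O(|y|)$, uniformly in $t$. Define

$$
Q(y)=c_0\big(\tfrac15k_p\,z\cdot Sz+\tfrac12w\cdot Jw\big)+z\cdot Jw,\qquad c_0=\frac{J_M+5\ell^2/k_p}{k_d}.
$$

Along (13), the bracket has derivative $-k_d|w|^2$. The computation leading to (12), with $k_p/5$ in place of $\kappa$, gives

$$
\dot Q\le-\tfrac1{10}k_p|z|^2-\tfrac12J_M|w|^2 .
$$

The remainder has arbitrarily small Lipschitz constant on a small enough closed ball $W$ about $y=0$. We may thus choose $W$ so that $Q(y-\tilde y)$ is nonincreasing for any two solutions $y,\tilde y$ of the full system that stay in $W$. Both tend to $x_-$, so $Q(y-\tilde y)\ge0$ throughout. But $Q$ is negative on nonzero vectors whose only nonzero block is $\bar q$. Two such solutions therefore never differ in $\bar q$ alone.

For an integer $n\ge0$, let $Z_n$ be the closed set of states at time $t_0+n$ whose solutions stay in $W$ from then on. It meets each three-dimensional slice on which $(r,w)$ is constant in at most one point. By Fubini's theorem it is null. The flow from $t_0$ to $t_0+n$ is a $C^1$ diffeomorphism onto an open set, so the preimage of $Z_n$ is null. These countably many preimages cover $Z$. ∎

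**Remark 4.** The MarCO simulations in [1] draw random initial states from $\mathcal B_{2.5}$, on which no uniform exponential bound exists. By Theorem 4, each such trajectory still converges exponentially with probability one, which agrees with the behavior reported there.

## VI. Conclusions

The SGES statement of [1] fails because of the equilibrium $\hat q=-\mathbf 1$. For all positive gains and references with bounded angular velocity, the energy plus one cross term gives exponential decay in $\int(1+q_4)\,dt$ on every ball. This yields full SGES once a sign reset is added. Without the reset, and for a fixed initial time, it yields the exponential bound on every compact set that avoids a closed null set. The input-to-state stability claim of [1] is not treated here.

## References

[1] V. Zinage, S. P. Arjun Ram, M. R. Akella and E. Bakolas, "Semi-global Exponential Stability for Dual Quaternion Based Rigid-Body Tracking Control," arXiv:2305.15573, 2023.

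[2] N. Filipe and P. Tsiotras, "Rigid Body Motion Tracking Without Linear and Angular Velocity Feedback Using Dual Quaternions," *European Control Conference*, 2013.

[3] S. P. Arjun Ram and M. R. Akella, "Uniform Exponential Stability Result for the Rigid-Body Attitude Tracking Control Problem," *Journal of Guidance, Control, and Dynamics*, Vol. 43, 2020.

[4] S. P. Bhat and D. S. Bernstein, "A Topological Obstruction to Continuous Global Stabilization of Rotational Motion and the Unwinding Phenomenon," *Systems & Control Letters*, Vol. 39, 2000, pp. 63–70.

[5] H. T. M. Kussaba, L. F. C. Figueredo, J. Y. Ishihara and B. V. Adorno, "Hybrid Kinematic Control for Rigid Body Pose Stabilization Using Dual Quaternions," *Journal of the Franklin Institute*, 2017; arXiv:1701.08031.

[6] C. G. Mayhew, R. G. Sanfelice and A. R. Teel, "Quaternion-Based Hybrid Control for Robust Global Attitude Tracking," *IEEE Transactions on Automatic Control*, Vol. 56, 2011, pp. 2555–2566.

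[7] D. E. Koditschek, "The Application of Total Energy as a Lyapunov Function for Mechanical Control Systems," *Contemporary Mathematics*, Vol. 97, 1989, pp. 131–157.

[8] F. Bullo and R. M. Murray, "Tracking for Fully Actuated Mechanical Systems: A Geometric Framework," *Automatica*, Vol. 35, 1999, pp. 17–34.

[9] T. Lee, "Global Exponential Attitude Tracking Controls on SO(3)," arXiv:1209.2926.
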